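# Optimal Recovery of Sociabilities in Block Dense Weighted Networks at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sociability model of Leinwand and Pipiras, each pair of communities has its own weight distribution, $H$-function and noise level $\sigma$. We determine how accurately node effects can be recovered when all of these are unknown. For regular $H$-functions of convolution type and bounded effects, the minimax root mean square error on $n$ nodes has exact order
$$\sigma n^{-1/2}+\sigma^{1/2}n^{-3/2}+n^{-3}.$$
Ignorance of the weight distribution and the $H$-function thus costs only a constant factor until $\sigma$ falls to $n^{-2}$, below which two further regimes appear. The rate is attained in polynomial time. The main step shows that one number per node, the sum of the ranks of its edges, can be inverted stably at every scale. We also recover the communities exactly from their orders of preference, and give a bootstrap with an error bound.

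**Keywords:** Dense Networks; Weighted Networks; Degree Correction; Ranks; Minimax Rates; Community Detection

## 1 Introduction

We study networks on $n$ nodes in which every pair $u\ne v$ carries a continuous weight $W_{uv}$. Leinwand and Pipiras (2021), henceforth LP, model the weights between two communities by
$$\Phi^{-1}(G(W_{uv}))=\frac{\Phi^{-1}(H(\Psi_u,\Psi_v))+\sigma\epsilon_{uv}}{\sqrt{1+\sigma^2}}.\tag{1}$$
Here $G$ is the weight distribution, the $\Psi_u$ are uniform sociabilities, and the $\epsilon_{uv}$ are i.i.d. $\mathcal N(0,1)$. Their working family of $H$-functions is $H(s,t)=F_{1,2}(F_1^{-1}(s)+F_2^{-1}(t))$, where $F_{1,2}$ is the convolution of two CDFs $F_1,F_2$. With the effects $x_u=F_1^{-1}(\Psi_u)$ and $x_v=F_2^{-1}(\Psi_v)$, the model becomes
$$f(W_{uv})=\phi(x_u+x_v)+\sigma\epsilon_{uv}\tag{2}$$
for increasing functions $f$ and $\phi$.

The appeal of (2) is that $f$ and $\phi$ need not be specified. The theory in LP, however, takes $f$ known and $\phi$ linear, and concerns an estimator that searches over all partitions. What can be recovered when $f$, $\phi$, $\sigma$ and the communities are all unknown? We show that the optimal error for the effects has order
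$$r=r(n,\sigma)=\frac{\sigma}{\sqrt n}+\sqrt{\frac{\sigma}{n^3}}+\frac1{n^3}.\tag{3}$$
The first term is the rate for known $f$ and $\phi$, and it dominates when $\sigma\ge n^{-2}$. The second dominates when $n^{-3}\le\sigma\le n^{-2}$, and the third when $\sigma\le n^{-3}$.

To see where (3) comes from, note that a node enters about $n^3$ comparisons between two edges. Without noise, these cut its range into pieces of length about $n^{-3}$. With noise, about $n^3\sigma$ of them are in doubt, and each locates the node to within $\sigma$. At most about $n$ can act independently, since the node has only $n$ edges. The obstacle to a proof is that all the effects are unknown at once, while the $n^4$ noiseless comparisons are functions of only $n$ random numbers.

Our contributions are:

- A stability theorem for rank degrees, valid under arbitrary perturbations of the weights (Theorem 3.1);
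- A polynomial-time estimator attaining (3), and a matching lower bound, with no logarithmic gap (Theorems 4.1 and 4.2);
- A bootstrap on the same vertex set (Theorem 5.1);
- Exact community recovery at every bounded noise level, whatever the weight distributions (Theorem 6.2).

Several lines of work are related. With $\phi$ linear, (2) is the additive conjoint model of Luce and Tukey (1964) and Kruskal (1965). Our linear program is, apart from a box constraint, the fitting criterion of Srinivasan and Shocker (1973); what is new is its analysis. Model (2) is also a generalized regression model in the sense of Han (1987). Fan et al. (2020) analyze rank estimators for such models in growing dimension, under conditions on i.i.d. covariates that exclude a two-way layout. Hoff (2021) develops transformation models for networks.

In the neighboring problem of noiseless ordinal embedding, Arias-Castro (2017) and Ellenberg and Jain (2019) prove bounds of about the spacing between points. The latter also count near ties to suggest faster rates for random points. Araujo et al. (2023) count the possible orderings of the sums $x_u+x_v$. Mao et al. (2020) and Pilliat et al. (2023) estimate general permuted monotone matrices when the weights are on a known scale. For communities, Xu et al. (2020) and Cape et al. (2024) allow unknown weight distributions in block models without node effects, while Noroozi et al. (2021) allow node effects of product form. We know of no earlier result giving (3), even for linear $\phi$.

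Section 2 states the model and Section 3 introduces rank degrees. Sections 4, 5 and 6 treat estimation, the bootstrap and community detection. Proofs are in the appendix.

## 2 Model formulation

There are $K$ communities, with $K$ fixed and known. Node $u$ has one effect toward each community, $(x_u^{(1)},\dots,x_u^{(K)})$. These vectors are independent across nodes and identically distributed within a community. Their coordinates may be dependent, so both global and local sociabilities are allowed. For $u\in i$ and $v\in j$,
$$f_{ij}(W_{uv})=\phi_{ij}\big(x_u^{(j)}+x_v^{(i)}\big)+\sigma_{ij}\epsilon_{uv}.\tag{4}$$
The parameters are symmetric in $i,j$, and the noise is independent of the effects.

**Assumption 2.1.** For a constant $B\ge1$:

1. Every community has at least $n/B$ nodes, and $0\le\sigma_{ij}\le B$.
2. Each $x_u^{(j)}$ has a density with total variation at most $B$. The density is at least $1/B$ on some interval in $[-B,B]$ and vanishes elsewhere.
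3. $1/B\le\phi_{ij}'\le B$, and $\phi_{ij}'$ is $B$-Lipschitz.
4. $f_{ij}$ is an arbitrary increasing homeomorphism from an interval onto $\mathbb R$.

**Example 2.2.** Take $\phi=\Phi^{-1}\circ F_{1,2}$, extended linearly outside the range of the sums. The normal, exponential, Cauchy, uniform and negative gamma examples of LP then satisfy the assumption, provided the $\Psi_u$ are uniform on a compact subinterval of $(0,1)$. (Their main simulation uses the range $[.05,.95]$.) Replacing $\Psi_u$ by $1-\Psi_u$ gives negative and Simpson associations.

All parameters may vary with $n$. Constants $c,C$ depend only on $B$ and $K$ unless stated otherwise, and $O_P$ statements are uniform over the model.

Until Section 6 we fix one block and drop the indices $i,j$. Its two communities $V_1,V_2$ are equal or disjoint. The effects on $V_k$ have density $p_k$, supported on $J_k$. The block has $N\asymp n^2$ edges. For a vector $y$ indexed by $V_1\cup V_2$ and an edge $e=\{u,v\}$, write $y_e=y_u+y_v$. Put $Y_e=f(W_e)$, $\langle y,y'\rangle=n^{-1}\sum_u y_uy_u'$ and $\|y\|^2=\langle y,y\rangle$.

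Let $\mathcal C$ be the space of vectors that are constant on each $V_k$. The scale and origins of the effects are not identified, so we use the loss
$$d(y,x)=\inf_{a>0,\ b\in\mathcal C}\|ay+b-x\|.$$

## 3 Rank degrees

For any array $A=(A_e)$, define the *rank degree* of $u$ by
$$R_u(A)=\frac{2n}{N^2}\sum_{e\ni u}\sum_{e'}\operatorname{sgn}(A_e-A_{e'}).$$
Without ties, the inner sum is $2\operatorname{rank}(A_e)-N-1$. So $R_u(W)$ is the local sociability statistic of LP with ranks in place of normal scores. We have $|R_u(A)|\le C$ and
$$\langle R(A),y\rangle=N^{-2}\sum_{e,e'}\operatorname{sgn}(A_e-A_{e'})(y_e-y_{e'}),\tag{5}$$
so $R(A)\perp\mathcal C$. Let $R^0$ be the rank degrees of the noiseless array $(x_e)$.

LP retain only the ordering of their statistics. We use the values, by solving
$$\text{minimize }\ \Gamma(y)=N^{-2}\sum_{e,e'}|y_e-y_{e'}|\quad\text{subject to }\ \langle R(A),y\rangle=1,\quad\|y\|_\infty\le10B^2.\tag{6}$$
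This is a linear program of polynomial size. Let $\hat y(A)$ be any solution, or $0$ if it is infeasible.

**Theorem 3.1.** *For each $\eta>0$ there is $C_\eta$ such that, for large $n$, the following holds with probability at least $1-\eta$ over $x$. Simultaneously for all arrays $A$,*
$$d(\hat y(A),x)\le C_\eta\big(n^{-3}+\|R(A)-R^0\|\big).$$

A change of one in a rank sum changes $R_u$ by order $n^{-3}$. The inversion is therefore stable down to the resolution of the statistic itself. This is an ordinal counterpart of recovering the $\beta$-model from its degrees (Chatterjee et al., 2011), with the link function now unknown.

## 4 Estimation with known communities

### 4.1 The estimator

Noise biases $R(W)$ by order $\sigma^2$. This is harmless when $\sigma\le n^{-1/2}$. For larger $\sigma$ we first smooth the ranks against degree scores, in the spirit of Chan and Airoldi (2014).

Split $V_1$ and $V_2$ into three nearly equal parts each, using a single split if $V_1=V_2$. Let $T_e=\operatorname{rank}(W_e)/N$. Treat the edges between parts $P\subset V_1$ and $P'\subset V_2$ as follows, orienting them by node index if $P=P'$.

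1. Choose parts $Q\subset V_1$ and $Q'\subset V_2$, each different from both $P$ and $P'$. Let $\hat G_Q$ be the empirical CDF of the weights between $Q$ and $Q'$.
2. For $u\in P$, let $z_u$ be the average of $\hat G_Q(W_{uv})$ over $v\in Q'$. For $v\in P'$, let $z'_v$ be its average over $u\in Q$.
3. Divide the $(z,z')$ plane into squares of side $n^{-1/2}$. Within each square, regress $T_{uv}$ on $(1,z_u,z'_v)$ by least squares.

Let $\hat M$ be the array of fitted values, with ties broken arbitrarily when it is ranked. Let $\hat s$ be the root mean square of $T-\hat M$. Define
$$\hat x=\begin{cases}\hat y(W),&\hat s\le n^{-1/2},\\ \hat y(\hat M),&\hat s>n^{-1/2}.\end{cases}$$
The estimator uses only the ranks of the weights and the constant $B$.

### 4.2 The optimal rate

**Theorem 4.1.** *Under Assumption 2.1, $d(\hat x,x)=O_P(r)$.*

**Theorem 4.2.** *For each $\eta>0$ there is $c_\eta>0$ such that the following holds for large $n$. Let $p_1,p_2,\phi,\sigma$ satisfy Assumption 2.1 and be known. For every possibly randomized estimator $\tilde x$ computed from the weights of the block, there is an $f$ for which*
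$$\mathbb P\big(d(\tilde x,x)\le c_\eta r\big)\le\eta.$$

The lower bound covers estimators that use the numerical weights, and it holds for every $H$-function in the class. When the effects of a node toward different communities are independent, the other blocks supply only randomization. The bound then applies to estimators that see the whole network.

## 5 Bootstrap

Sort the edges by $\hat x_e$, breaking ties in a fixed order. Cut the list into consecutive groups of predetermined sizes between $b$ and $2b$, where $1\le b\le N$. Draw each $W_e^*$ independently and uniformly from the observed weights in the group of $e$.

We compare $W^*$ with a true replicate $W'$, which has the same effects and fresh noise.

**Theorem 5.1.** *Given $(x,\epsilon)$, the arrays $W^*$ and $W'$ can be coupled so that*
$$\frac1N\sum_e\mathbb E\big[\,|f(W^*_e)-f(W'_e)|\ \big|\ x,\epsilon\big]=O_P\Big(r+\frac b{n^2}+\frac\sigma{\sqrt b}+\sigma\sqrt{\frac{\log n}n}\Big).$$

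Two true replicates differ by order $\sigma$ in this measure. The bound is $o_P(\sigma)$ whenever $1\ll b\ll n^2\sigma$. It concerns the average edge, and does not assert validity for every network statistic.

## 6 Community detection

LP describe a community as a set of nodes that share an order of preferences. We assume that different communities disagree somewhere.

**Assumption 6.1.** For all $i\ne i'$ there are a community $j$ and intervals $I_0<\dots<I_K$ and $I'_0>\dots>I'_K$ such that, for $v\in j$ and every $a$,
$$\mathbb P\big((x_v^{(i)},x_v^{(i')})\in I_a\times I'_a\big)\ge1/B.$$

For fixed laws and large enough $B$, this asks only that $i$ and $i'$ rank $K+1$ random members of $j$ in opposite orders with positive probability. It holds for independent local sociabilities. It also holds for a global sociability if $i$ favors the sociable members of $j$ while $i'$ favors the unsociable ones.

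Weights from different blocks cannot be compared, and we do not know which edges share a block. We handle this by exhaustive search on a small sample, as in Arora et al. (1999).

Set $m=\lceil\sqrt{\log n}\rceil$, $k=\lceil m^{0.9}\rceil$ and $\alpha=(\log n)^{-3}$. Draw a random set $S$ of $m$ nodes. For disjoint $k$-subsets $A,A'$ of $S$, say that $u\notin S$ *prefers* $A'$ to $A$ if
$$\sum_{v\in A,\,v'\in A'}\operatorname{sgn}(W_{uv'}-W_{uv})>0.$$
A *chart* is a partition of $S$ into at most $K$ linearly ordered classes. Write $A\prec A'$ if both sets lie in one class and all of $A$ precedes all of $A'$.

1. Find charts $\pi_1,\dots,\pi_K$ and weights $\lambda_{ua}\ge0$ with $\sum_a\lambda_{ua}=1$ such that, whenever $A\prec A'$ in $\pi_a$,
$$\sum_{u\notin S}\lambda_{ua}\mathbf 1\{u\text{ does not prefer }A'\text{ to }A\}\le\alpha n.\tag{7}$$
Give $u$ the label of its largest weight, and label $S$ arbitrarily.
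2. Draw a fresh random set $S'$ of $\lceil\log^2n\rceil$ nodes. For equally labeled $v,v'\in S'$, let $c_a(v,v')$ be the majority value of $\operatorname{sgn}(W_{uv}-W_{uv'})$ among the nodes $u\notin S'$ with label $a$.
3. Relabel each $u\notin S'$ by the $a$ that maximizes $\sum c_a(v,v')\operatorname{sgn}(W_{uv}-W_{uv'})$, summed over these pairs.

Step 1 consists of at most $(K^mm!)^K=n^{o(1)}$ linear programs of polynomial size.

**Theorem 6.2.** *Under Assumptions 2.1 and 6.1, this procedure recovers the communities exactly with probability tending to one. Hence, with the communities and all $f_{ij},\phi_{ij},\sigma_{ij}$ unknown, the effects in every block can be estimated in polynomial time at the minimax rate $r(n,\sigma_{ij})$.*

## 7 Conclusions

Leaving the weight distributions and $H$-functions unspecified does not change the rate unless the noise is smaller than $n^{-2}$, the spacing between neighboring weights. Below that level the cost is given by (3).

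The results require bounded effects and convolution $H$-functions, and they identify rates rather than sharp constants. The community procedure runs in polynomial time, but its guarantee needs very large $n$. A practical version is a natural next step.

# Appendix

Appendix A proves the stability theorem. Appendices B and C prove the upper and lower bounds. Appendix D treats the bootstrap and the communities. Appendix E contains the two lemmas used in Appendix A.

## A Stability of rank degrees

Let $\mathcal A=\mathcal C+\mathbb Rx$. With probability tending to one, the empirical variance of $x$ on $V_1$ is at least $c$, so $\mathcal A$ has an orthonormal basis with entries bounded by $C$. Also $\Gamma(x)\ge1/(5B)$ with probability tending to one, since $x_e-x_{e'}$ has density at most $B$. We work on these events.

By (5), $\Gamma(x)=\langle R^0,x\rangle$. Define
$$\mathcal D(\delta)=\Gamma(x+\delta)-\Gamma(x)-\langle R^0,\delta\rangle.$$

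**Proposition A.1.** *For each $L\ge1$ there is $c_L>0$, and for each $\eta>0$ there is $D=D(L,\eta)$, such that for large $n$, with probability at least $1-\eta$,*
$$\mathcal D(\delta)\ge c_L\|\delta\|^2\quad\text{for all }\delta\perp\mathcal A\text{ with }\|\delta\|_\infty\le L\text{ and }\|\delta\|\ge Dn^{-3}.$$

### A.1 Proof of Theorem 3.1

Write $R=R(A)$, $\Delta=\|R-R^0\|$ and $\rho=D'(n^{-3}+\Delta)$, with $D'$ large. Since $d\le B$ always, we may assume that $\rho$ is below a small constant.

Then $\langle R,x\rangle\ge1/(10B)$. So $y^*=x/\langle R,x\rangle$ is feasible in (6), and $\lambda:=\Gamma(y^*)=1+O(\Delta)$. By convexity, every $y$ on the segment from $y^*$ to $\hat y(A)$ is feasible and satisfies $\Gamma(y)\le\lambda\langle R,y\rangle$.

Decompose such a point as $y=ax+b+\delta'$, with $b\in\mathcal C$ and $\delta'\perp\mathcal A$. The box constraint and the bounded basis give $\|\delta'\|_\infty\le C$. Since $1=a\langle R,x\rangle+\langle R,\delta'\rangle$, we have $c\le a\le C$ whenever $\|\delta'\|\le\rho$.

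Suppose $\|\delta'\|=\rho$ somewhere on the segment, and put $\delta=\delta'/a$. Then $\Gamma(x+\delta)\le\Gamma(x)+\lambda\langle R,\delta\rangle$, and so
$$\mathcal D(\delta)\le\langle\lambda R-R^0,\delta\rangle\le C\Delta\|\delta\|.$$
For large $D'$ this contradicts Proposition A.1. Since $\delta'=0$ at $y^*$, we get $\|\delta'\|<\rho$ at $\hat y(A)$. Hence $d(\hat y(A),x)\le C\rho$. ∎

### A.2 Near ties

Put $V_3=V_1$, $V_4=V_2$ and $(s_1,\dots,s_4)=(1,1,-1,-1)$. A *quadruple* $q=(u_1,\dots,u_4)$ consists of distinct nodes $u_k\in V_k$. Write $y_q=\sum_ks_ky_{u_k}$, and let $\operatorname{Av}$ denote the average over quadruples. For dyadic $w$, define the measure
$$\nu_w(\mathcal E)=w^{-1}\operatorname{Av}\mathbf 1\{w<x_q\le2w,\ q\in\mathcal E\}.$$
By (5), $\mathcal D(\delta)$ is $2N^{-2}$ times the sum of $|y_e-y_{e'}|$ over the pairs that $y=x+\delta$ and $x$ order differently. Therefore
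$$\mathcal D(\delta)\ge c\sum_{w\text{ dyadic}}w^2\,\nu_w(\delta_q\le-3w).\tag{8}$$

Let $g_k(z)$ be the density of $x_q$ at $0$ given $x_{u_k}=z$. Let $g_{kl}(z,z')$ be that density given also $x_{u_l}=z'$. These are convolutions of the densities and their reflections, so they are bounded and Lipschitz. By symmetry $g_1=g_3$ and $g_2=g_4$.

Moreover $g_k\ge c$ on $J_k$. For example, $g_1$ is the convolution of $p_1$ with the density of a difference of two draws from $p_2$, and the latter is at least $c$ near zero. Finally, put
$$\mathcal Q(y)=\operatorname{Av}\Big[\sum_kg_k(x_{u_k})y_{u_k}^2+\sum_{k\ne l}s_ks_l\,g_{kl}(x_{u_k},x_{u_l})y_{u_k}y_{u_l}\Big].$$

### A.3 Proof of Proposition A.1

We choose constants in this order: $\gamma$ small, $\beta$ large, $\alpha$ small, a small dyadic $\kappa\le\min(1/6,w_\alpha/L)$, and $D$ large. Here $w_\alpha$ comes from Lemma E.1. Work on the events of Lemmas E.1 and E.2. Every window used below lies in the range of Lemma E.1.

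Let $\rho=\|\delta\|$ and $T=\{u:|\delta_u|>\beta\rho\}$.

*Case 1: $\|\delta\mathbf 1_T\|^2\le\gamma\rho^2$.* Put $y=\delta\mathbf 1_{T^c}$ and take a dyadic $w\in(\kappa\rho/2,\kappa\rho]$. The form $\mathcal Q$ is bounded, so Lemma E.2 gives $\mathcal Q(y)\ge(c_1-C\sqrt\gamma)\rho^2$.

Write $y$ and $y^2$ as integrals of indicators of their level sets, and apply Lemma E.1. This gives
$$\int y_q^2\,d\nu_w\ge\mathcal Q(y)-C\alpha\beta^2\rho^2\ge\frac{c_1\rho^2}2,\qquad\Big|\int y_q\,d\nu_w\Big|\le C\alpha\beta\rho.$$
In the second bound the main terms cancel because $g_1=g_3$ and $g_2=g_4$. Since $|y_q|\le4\beta\rho$, it follows that $\int(-y_q)_+\,d\nu_w\ge c_1\rho/(20\beta)$.

We have $|T|/n\le\gamma/\beta^2$. By Lemma E.1, quadruples meeting $T$ contribute at most $C(\gamma/\beta+\alpha\beta)\rho$ to this integral. Those with $|y_q|<3w$ contribute at most $C\kappa\rho$. The remaining quadruples contribute at least $c_1\rho/(40\beta)$, and on them $y_q=\delta_q$. Thus $\nu_w(\delta_q\le-3w)\ge c_1/(160\beta^2)$, and (8) gives the claim.

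*Case 2: $\|\delta\mathbf 1_T\|^2>\gamma\rho^2$.* For dyadic $t\in[\beta\rho/2,L]$, let
$$S_t=\{u:t<|\delta_u|\le2t\},\qquad U_t=\{u:|\delta_u|>t/6\}.$$
Then
$$\sum_tt^2\frac{|S_t|}n\ge\frac{\gamma\rho^2}4,\qquad\sum_tt^2\frac{|U_t|}n\le48\rho^2,\qquad\frac{|U_t|}n\le\frac{144}{\beta^2}.$$
Some set $S$, containing at least a quarter of $S_t$, lies in one community and has $\delta_u$ of one sign. Choose $k$ such that $S\subset V_k$ and $s_k$ has the opposite sign.

If $u_k\in S$ and the other three nodes avoid $U_t$, then $\delta_q\le-t/2\le-3\kappa t$. Apply Lemma E.1(a) to $S$, and subtract three applications of (b) to $(S,U_t)$:
$$\nu_{\kappa t}(\delta_q\le-3\kappa t)\ge c\frac{|S_t|}n-C(\beta^{-2}+\alpha)\frac{|U_t|}n-4\alpha(n^3\kappa t)^{-3}.$$
For large $D$ we have $\sum_tt^2(n^3\kappa t)^{-3}\le\rho^2$. Summing in (8) therefore yields
$$\mathcal D(\delta)\ge c\kappa^2(c\gamma-C\beta^{-2}-C\alpha)\rho^2\ge c_L\rho^2.\qquad∎$$

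## B The upper bound

Write $g=p_1*p_2$ for the density of $x_e$, and $F$ for its CDF. The function $g$ is Lipschitz. On $J=J_1+J_2$ it is comparable to the distance from the endpoints of $J$.

### B.1 Raw ranks

**Lemma B.1.** $\mathbb E\|R(W)-R^0\|^2\le C(\sigma/n^3+\sigma^2/n+\sigma^4)$.

*Proof.* Assume $\sigma>0$ and fix $u$. Let $D_{ee'}=\operatorname{sgn}(W_e-W_{e'})-\operatorname{sgn}(x_e-x_{e'})$. Pairs of edges that both contain $u$ cancel, so
$$R_u(W)-R_u^0=\frac{2n}{N^2}\sum_{e\ni u,\ e'\not\ni u}D_{ee'}.$$
Also $\mathbb E[D_{ee'}^2\mid x]\le4\exp(-c(x_e-x_{e'})^2/\sigma^2)$. Expand the square of the sum. There are three kinds of products.

First, the two linear forms $x_e-x_{e'}$ may coincide. There are $O(n^3)$ such products: each term with disjoint edges has $O(1)$ partners, and each of the $O(n^2)$ other terms has $O(n)$. By conditional Cauchy–Schwarz, each product has expectation $O(\sigma)$.

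Second, the forms may differ while the six endpoints other than $u$ are not all distinct. There are $O(n^5)$ such products. Both forms have coefficient one on $x_u$, so some $2\times2$ minor of their coefficients is a nonzero integer. They therefore have a bounded joint density, and each product has expectation $O(\sigma^2)$.

Third, the six endpoints may be distinct. There are $O(n^6)$ such products, and their factors are independent given $x_u=z$. Each factor has conditional mean $\iint a(s,s')p(s-z)g(s')\,ds\,ds'$. Here $p$ is the density on the opposite side, $a$ is antisymmetric, and $|a(s,s')|\le2e^{-c(s-s')^2/\sigma^2}$. By antisymmetry and bounded variation, this mean is at most
$$\int e^{-ct^2/\sigma^2}\int\big|p(s-z)g(s+t)-p(s+t-z)g(s)\big|\,ds\,dt\le C\int|t|e^{-ct^2/\sigma^2}dt\le C\sigma^2$$
in absolute value.

Adding the three contributions and multiplying by $O(n^{-6})$ proves the lemma. ∎

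### B.2 Smoothed ranks

Put $h=\sigma/\sqrt n+1/n$, and write $\operatorname{rms}$ for a root mean square. Second derivatives are meant almost everywhere, for functions with Lipschitz first derivatives.

**Lemma B.2.** *We have $\|R(\hat M)-R^0\|=O_P(h)$ and $\hat s=O_P(\sigma+1/n)$. With probability tending to one, $\hat s\ge c\sigma-O_P(h)$.*

*Proof. Step 1: the noiseless ranks are nearly smooth.* Let $F^0$ be the empirical CDF of the $x_e$. Let $E_k$ be the empirical CDF of the effects on $V_k$ minus their true CDF. The Hoeffding decomposition is
$$F^0=F+E_1*p_2+E_2*p_1+\text{a degenerate term}.$$

For a bounded class of degenerate kernels with polynomial covering numbers, the sum over pairs from $n$ observations has expected supremum $O(n)$ (Nolan and Pollard, 1987, Theorem 6). This applies to the degenerate parts of the kernels $\mathbf 1\{z+z'\le s\}$. If $V_1\ne V_2$, first pad the smaller sample, which by Jensen's inequality can only increase the expected supremum. Then pair the two samples and discard $O(n)$ diagonal terms. In both cases the degenerate term is uniformly $O_P(1/n)$.

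The two linear terms have Lipschitz constants at most $B\|E_k\|_\infty=O_P(n^{-1/2})$. Average them over a moving window of length $n^{-1/2}$, and add $F$. The result $\tilde F$ depends only on $x$, and
$$\|F^0-\tilde F\|_\infty=O_P(1/n),\quad\|\tilde F'-g\|_\infty=O_P(n^{-1/2}),\quad\|\tilde F''\|_\infty=O_P(1).\tag{9}$$

*Step 2: the observed ranks.* Let $Z$ be standard normal and $\tau(s)=\phi^{-1}(\phi(s)+\sqrt2\sigma Z)$. Define
$$\mathcal G(y)=\mathbb E_Z\tilde F(\phi^{-1}(y+\sigma Z)),\qquad M(s)=\mathbb E_Z\tilde F(\tau(s)).$$
Given $x$, the $Y_e$ are independent, so their empirical CDF is uniformly within $O_P(N^{-1/2})$ of its conditional mean. By (9), it is within $O_P(1/n)$ of $\mathcal G$. Thus, uniformly in $e$,
$$T_e=M(x_e)+\zeta_e+O_P(1/n),\qquad\zeta_e=\mathcal G(Y_e)-M(x_e).\tag{10}$$
Given $x$, the $\zeta_e$ are independent and centered, with variances uniformly $O_P(\sigma^2)$. Both $M'$ and $M''$ are uniformly $O_P(1)$.

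With probability at least $c$, the map $\tau$ moves a given $s\in J$ away from the nearer endpoint, by a distance in $[0,|J|/4]$. In that case $g(\tau(s))\ge cg(s)$. Hence
$$M'(s)\ge cg(s)-O_P(n^{-1/2})\quad\text{uniformly on }J.\tag{11}$$

*Step 3: the regression.* Steps 1 and 2 also apply to the edges between $Q$ and $Q'$, and give a function $M_Q$. Let $\theta(s)$ be the average of $M_Q(s+x_v)$ over $v\in Q'$. Up to $O_P(1/n)$, the score $z_u$ is an average of conditionally independent terms, and this average has mean $\theta(x_u)$. So $\operatorname{rms}(z_u-\theta(x_u))=O_P(h)$.

Also $\theta''=O_P(1)$. By (11), $\theta'\ge cg_1-o_P(1)$ on $J_1$, which is bounded below. The same holds for the scores $z'_v$, with a function $\bar\theta$.

Extend the inverses of $\theta|_{J_1}$ and $\bar\theta|_{J_2}$ linearly. Then $M(x_u+x_v)=\Theta(\theta(x_u),\bar\theta(x_v))$, where $\Theta$ has first and second derivatives $O_P(1)$ on $\mathbb R^2$. Replacing its arguments by $(z_u,z'_v)$ costs $O_P(h)$ in rms. Linearizing $\Theta$ on each square costs $O_P(1/n)$. So the array $M(x_e)$ is within $O_P(h)$ of the regression space.

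That space has dimension $O(n)$. Given $x$, it is independent of the noise between $P$ and $P'$. The projection of $\zeta$ onto it therefore has rms $O_P(\sigma\sqrt{n/N})$. With (10), we obtain
$$\operatorname{rms}(\hat M_e-M(x_e))=O_P(h).\tag{12}$$

*Step 4: back to ranks.* For $s<s'$ in $J$ we have $F(s')-F(s)\ge c(s'-s)^2$. So a term $O_P(n^{-1/2})(s'-s)$ is at most an arbitrarily small fixed multiple of $F(s')-F(s)$, plus $O_P(1/n)$. Now (9) and (11) give, uniformly,
$$F^0(s')-F^0(s)\le C\big(M(s')-M(s)\big)+O_P(1/n).\tag{13}$$

Let $\pi(e)$ be the edge whose rank in $(x_e)$ equals the rank of $\hat M_e$. The function $M$ is within $O_P(1/n)$ of the nondecreasing function $\mathbb E_ZF^0(\tau(\cdot))$. Matching two lists in sorted order minimizes their distance, so (12) also holds with $x_{\pi(e)}$ in place of $x_e$. Hence $\operatorname{rms}(M(x_e)-M(x_{\pi(e)}))=O_P(h)$.

By (13), the normalized ranks of $\hat M$ and $(x_e)$ differ by $O_P(h)$ in rms. The Cauchy–Schwarz inequality gives the bound on rank degrees.

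*Step 5: the residual.* By (10) and (12), $\hat s=\operatorname{rms}(\zeta)+O_P(h)$, and $\operatorname{rms}(\zeta)=O_P(\sigma)$.

With probability tending to one, $\mathcal G'\ge c$ on the image under $\phi$ of the middle half of $J$. Suppose $x_e$ is in the middle quarter of $J$, as holds for a positive fraction of edges. For small $c'$, the values of $\mathcal G(Y_e)$ on $\epsilon_e\in[c',2c']$ and on $\epsilon_e\in[-2c',-c']$ are then $c\sigma$ apart. So $|\zeta_e|\ge c\sigma$ with conditional probability at least $c$. By independence, $\operatorname{rms}(\zeta)\ge c\sigma$ with probability tending to one. ∎

### B.3 Proof of Theorem 4.1

If $\hat s\le n^{-1/2}$, then Lemma B.2 gives $\sigma\le Cn^{-1/2}$ outside an event of vanishing probability. In that case $\sigma^2\le C\sigma/\sqrt n$, and Lemma B.1 gives $\|R(W)-R^0\|=O_P(r)$.

If $\hat s>n^{-1/2}$, then Lemma B.2 gives $n^{-1/2}=O_P(\sigma)$. In that case $h=O_P(\sigma/\sqrt n)$ and $\|R(\hat M)-R^0\|=O_P(r)$.

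Theorem 3.1 completes the proof in both cases. ∎

## C The lower bound

Fix a small $\kappa>0$. Constants here do not depend on $\kappa$. Steps 1–3 treat estimators that use only the ranking of the edges, and Step 4 removes this restriction.

*Step 1: shifting one node.* Fix $u\in V_1$. Reveal the side information $\mathcal S$, consisting of all $x_v$ with $v\ne u$ and all $Y_e$ with $e\not\ni u$. For $|t|\le1$, let $P_t$ be the joint law of $x_u$, $\mathcal S$, and the ranking generated with $x_u+t$ in place of $x_u$. We claim that
$$\operatorname{TV}(P_t,P_0)\le C\kappa+\frac{C|t|}{\kappa r}.\tag{14}$$

Cut the line into cells at the revealed $Y_e$ and at the multiples of $\kappa n^{-2}$. Each $Y_{uv}$ has a bounded density given the noise and all effects except $x_v$. So the probability that some two edges at $u$ share a cell is at most $C\kappa$. Otherwise, their cells and $\mathcal S$ determine the ranking. It therefore suffices to prove (14) with the cells observed in place of the ranking.

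Given $\mathcal S$, any translate of $\phi(x_u+t+x_v)$ has a bounded density on an interval of bounded length. Hence
$$\mathbb P(\text{it lies within }\ell\text{ of a cut})\le Cn^2\ell/\kappa.\tag{15}$$
Using the same noise under both laws now bounds the total variation by $Cn^3|t|/\kappa$.

For $\sigma>0$ there is a second bound. The Fisher information about $\mu$ in the cell of $\mu+\sigma Z$ is $I(\mu)=\sigma^{-2}\mathbb E[(\mathbb E[Z\mid\text{cell}])^2]$. Let $\ell$ be the distance from $\mu$ to the nearest cut. The variable $Z\mathbf 1\{|Z|<\ell/\sigma\}$ is centered and vanishes outside one cell, so its conditional mean is zero. Thus
$$I(\mu)\le\sigma^{-2}\,\mathbb E\big[Z^2\mathbf 1\{\sigma|Z|\ge\ell\}\big].$$
By (15), its expectation at $\mu=\phi(x_u+t'+x_v)$ is at most $C\sigma^{-2}\min(1,n^2\sigma/\kappa)$ for every $t'$.

Given $(x_u,\mathcal S)$, the cells are independent. The squared Hellinger distance for one cell is at most $Ct^2$ times the average of $I$ along the path from $0$ to $t$. Subadditivity and Jensen's inequality give
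$$\operatorname{TV}^2\le Cnt^2\sigma^{-2}\min(1,n^2\sigma/\kappa).$$
The smaller of the two bounds gives (14).

*Step 2: estimating one node.* Let $\bar x$ be any function of $\mathcal S$ and the ranking. Put $h=\kappa^3r$ and $t_j=3jh$ for $0\le j<1/\kappa$. The laws of $x_u$ and $x_u+t_j$ are within $Bt_j$ in total variation. With (14), this gives
$$P_0(|\bar x-x_u|\le h)\le P_{t_j}(|\bar x-x_u-t_j|\le h)+C\kappa\le P_0(|\bar x-x_u-t_j|\le h)+C\kappa.$$
The events on the right are disjoint. Averaging over $j$ shows that $P_0(|\bar x-x_u|\le h)\le C\kappa$.

*Step 3: alignment.* Choose distinct $u,v,v'\in V_1$ uniformly at random. Let $\bar x$ be the image of $\tilde x_u$ under the affine map sending $\tilde x_v,\tilde x_{v'}$ to $x_v,x_{v'}$, or $0$ if there is no such map. Step 2 applies to $\bar x$.

Suppose $d(\tilde x,x)<\kappa^5r$. Outside an event of probability $C\kappa$, we have $|x_v-x_{v'}|\ge\kappa$, and by Markov's inequality the three aligned errors are at most $\kappa^{9/2}r$. Then $|\bar x-x_u|\le C\kappa^{7/2}r\le h$. Hence $\mathbb P(d(\tilde x,x)<\kappa^5r)\le C\kappa$.

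Put $\psi(y,x)=(1-d(y,x)/(\kappa^5r))_+$. We have shown that every randomized rank estimator has $\mathbb E\psi\le C\kappa$.

*Step 4: arbitrary estimators.* We use Ramsey's theorem, following an idea of Moran et al. (1985). Fix $n$ and $\tilde x$. For integers $T=\{t_1<\dots<t_N\}$ and a ranking $\pi$, form the weights $t_{\pi(e)}+U_{\pi(e)}$, where the $U_j$ are independent and uniform on $(0,1/2)$. Let $\Lambda_T(\pi,x)$ be the expectation of $\psi(\tilde x,x)$ on these weights.

The loss $d$ is $1$-Lipschitz in $x$. So the functions $\Lambda_T$ are uniformly bounded and equicontinuous on a compact set, and they fall into finitely many classes of sup-norm diameter at most $\kappa$. By Ramsey's theorem, there are integers $k_1<k_2<\cdots$ whose $N$-subsets all belong to one class.

The $Y_e$ are almost surely distinct and have continuous laws. Choose finitely many disjoint compact intervals $I_1<I_2<\cdots$ such that, with probability at least $1-\kappa$, they contain all the $Y_e$, at most one in each. Define
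$$f^{-1}(y)=k_j+U_j+\lambda y\quad\text{on }I_j,$$
and extend it piecewise linearly to an increasing homeomorphism.

Condition on such a configuration of the $Y_e$. For small $\lambda>0$, the law of $W$ is within $\kappa$ in total variation of its law at $\lambda=0$. Averaged over this random $f$,
$$\mathbb E\psi(\tilde x,x)\le\mathbb E\Lambda_{\{k_1,\dots,k_N\}}(\pi,x)+3\kappa\le C\kappa,$$
because the middle term belongs to a randomized rank estimator. So some fixed $f$ has $\mathbb P(d(\tilde x,x)\le\kappa^5r/2)\le C\kappa$. This proves Theorem 4.2. ∎

## D Bootstrap and community detection details

### D.1 Proof of Theorem 5.1

Let $e^*$ be the edge drawn for $e$. Align $\hat x$ with $x$, and clip its edge sums to $[-2B,2B]$. The clipped sums are monotone along the sorted list, so their ranges within the groups add up to at most $4B$. By Theorem 4.1, the average over $e$ of the conditional mean of $|x_e-x_{e^*}|$ is $O_P(r+b/N)$.

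Independently for each $e$, couple $\epsilon_{e^*}$ optimally with a standard normal $\epsilon'_e$. The average cost is the size-weighted mean, over groups, of the Wasserstein-1 distance between the empirical noise law and $\mathcal N(0,1)$. For a fixed grouping, this cost has expectation $O(b^{-1/2})$ and is $N^{-1/2}$-Lipschitz in $\epsilon$.

The grouping is determined by the signs of at most $n^4$ linear forms in at most $n$ variables. So there are $\exp(O(n\log n))$ possible groupings. Gaussian concentration and a union bound show that the cost is $O_P(b^{-1/2}+\sqrt{\log n/n})$ for all of them at once. The result follows from
$$|f(W_e^*)-f(W_e')|\le B|x_e-x_{e^*}|+\sigma|\epsilon_{e^*}-\epsilon'_e|.\qquad∎$$

### D.2 Proof of Theorem 6.2

All events below have probability tending to one. We use one fact repeatedly. If $u\in i$ and $v,v'$ share a community, then $\mathbb E[\operatorname{sgn}(W_{uv}-W_{uv'})\mid x]$ has the sign of $x_v^{(i)}-x_{v'}^{(i)}$, and its size is at least $c|x_v^{(i)}-x_{v'}^{(i)}|$.

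*Preferences are reliable.* Suppose $A,A'\subset S$ lie in one community, and all of $A$ is below all of $A'$ in $x^{(i)}$. Since $k\gg\sqrt m$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that any interval containing $k/2$ of these values has length at least $ck/m$. For $u\in i$, the average of the $k^2$ signs therefore has conditional mean at least $ck/m$.

By the bounded differences inequality, $u$ fails to prefer $A'$ with probability at most $\exp(-ck^3/m^2)\le\alpha/2$. These failures are conditionally independent over $u\notin S$. By Hoeffding's inequality, at most $\alpha n$ members of $i$ fail, simultaneously for all of the at most $4^m$ pairs $(A,A')$. In particular, the true labels and true orders satisfy (7).

*Every solution is nearly correct.* Fix a feasible solution, one of its charts $\pi_a$, and $i\ne i'$. Each of the $K+1$ rectangles in Assumption 6.1 contains at least $2Kk$ members of $S\cap j$, hence $2k$ from one class. Two rectangles share this class. So one class contains two sets of $2k$ members of $j$ that $x^{(i)}$ and $x^{(i')}$ order oppositely.

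Cut the union of these sets in half in the order of the chart. This yields $A\prec A'$, one from each set. One of the communities $i,i'$ truly ranks $A$ above $A'$, so all but $\alpha n$ of its members outside $S$ prefer $A$. By (7), that community has total weight at most $2\alpha n$ on label $a$.

Each label thus receives weight above $2\alpha n$ from at most one community. Each community gives weight of order $n$ to some label. This defines a bijection between labels and communities, under which Step 1 mislabels $O(\alpha n)$ nodes.

*Relabeling is exact.* Since $\alpha\log^2n\to0$, all of $S'$ is correctly labeled. Let $c_i^*(v,v')=\operatorname{sgn}(x_v^{(i)}-x_{v'}^{(i)})$. If the gap is at least $1/\log n$, Hoeffding's inequality gives the true community $i$ a majority of order at least $n/\log n$ for $c_i^*$. The $O(\alpha n)$ mislabeled nodes cannot overturn it. So $c_i=c_i^*$ on all but $o_P(|S'|^2)$ pairs.

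For $u\in i$, compare the scores of $i$ and $i'$ computed with $c^*$. Each term of their difference has nonnegative conditional mean. By Assumption 6.1 and the bounded densities, at least $c|S'|^2$ terms have mean at least $c$. By bounded differences, the total exceeds $c|S'|^2$ except with probability $e^{-c|S'|}=o(1/n)$. Replacing $c^*$ by the estimated signs changes it by $o_P(|S'|^2)$, uniformly in $u$. A union bound gives exact recovery.

The last claim follows from Theorems 4.1 and 4.2. ∎

## E Auxiliary results

The first lemma says that near ties are evenly spread, even when a typical node belongs to only a bounded number of them. Its sampling step is a penalized version of the sampling of cut norms in Alon et al. (2003).

**Lemma E.1.** *For each $\alpha>0$ there is $w_\alpha\in(0,1]$, and for each $\eta>0$ there is $D_0=D_0(\alpha,\eta)\ge1$, with the following property. For large $n$, with probability at least $1-\eta$, for all dyadic $w\in[D_0n^{-3},w_\alpha]$, all $k\ne l$ and all node sets $S,S'$:*

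*(a)* $\big|\nu_w(u_k\in S)-\operatorname{Av}[\mathbf 1_S(u_k)g_k(x_{u_k})]\big|\le\alpha\big(|S|/n+(n^3w)^{-3}\big)$;

*(b)* $\big|\nu_w(u_k\in S,u_l\in S')-\operatorname{Av}[\mathbf 1_S(u_k)\mathbf 1_{S'}(u_l)g_{kl}(x_{u_k},x_{u_l})]\big|\le\alpha\big((|S|+|S'|)/n+(n^3w)^{-3}\big)$.

*Proof.* Constants here may depend on $\alpha$. Let $Z_w\ge0$ be the largest violation of (a) or (b) when the term $(n^3w)^{-3}$ is omitted. We show that
$$\mathbb EZ_w\le C\big(e^{-cn^3w}+n^{-10}\big)\quad\text{for }n^{-3}\le w\le w_\alpha.\tag{16}$$
Markov's inequality and a sum over dyadic $w$ then prove the lemma.

*Step 1: decoupling.* Let $m=\lfloor n/(4B)\rfloor$. The average over quadruples is an average of the averages over products $A_1\times\dots\times A_4$ of disjoint $m$-sets $A_k\subset V_k$. The proportions $|S\cap A_k|/m$ average to at most $B|S|/n$. A maximum of averages is at most the average of the maxima. After renaming $\alpha$, it thus suffices to treat one product, allowing errors $3\alpha|S|/m$ in (a) and $3\alpha(|S|+|S'|)/m$ in (b).

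Absorb the signs $s_k$ into the effects. Let $(X_a)$ and $(X'_b)$ be the samples in positions $k$ and $l$. Let $\xi_{ij}$ be the $m^2$ sums formed from the other two samples. Put
$$\chi=w^{-1}\mathbf 1_{(w,2w]},\qquad\Lambda(t)=m^{-2}\sum_{i,j}\chi(t+\xi_{ij}),\qquad\Delta=\Lambda-\mathbb E\Lambda.$$
The measure in (b) is now $m^{-2}\sum_{a\in S,b\in S'}\Lambda(X_a+X'_b)$. Also $\mathbb E\Lambda(z+z')=g_{kl}(z,z')+O(w)$, and we choose $w_\alpha$ to make this error at most $\alpha$.

*Step 2: bounds on $\Delta$.* Let $\kappa=(n^3w)^{-1}+n^{-1/2}$. We claim that, with probability $1-O(n^{-20})$,
$$\|\Delta\|_1\le2,\qquad\|\Delta\|_\infty\le Cn\kappa,\qquad\|\hat\Delta\|_\infty\le n^{-1/3},\tag{17}$$
where $\hat\Delta$ is the Fourier transform. The first bound is immediate.

For the second, fix an interval of length $2n^{-5/2}$. The pairs $(i,j)$ with $\xi_{ij}$ in it form a bipartite graph. Removing leaves one at a time shows that a given forest with 50 edges is present with probability at most $(2Bn^{-5/2})^{50}$. There are at most $m^{100}$ such forests. A graph containing none has at most 100 non-isolated vertices.

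A union bound over $O(n^{5/2})$ intervals now shows that every interval of length $n^{-5/2}$ holds at most $C$ of the sums. Thus $\Lambda\le C(1+n^{5/2}w)/(n^2w)=Cn\kappa$.

For the third bound, $\hat\Delta$ is $\hat\chi$ times the deviation of a product of two empirical characteristic functions from its mean. At frequencies up to $n^4$, Hoeffding's inequality on a polynomially fine grid bounds this deviation by $n^{-1/3}$, and $|\hat\chi|\le1$. At higher frequencies, $|\hat\chi|\le2/n$.

The violation is always at most $w^{-1}+C$, so the failure of (17) contributes $O(n^{-17})$ to (16). We now condition on a $\Delta$ satisfying (17).

*Step 3: sampling.* For probability measures $P,P'$, define
$$\Xi_{\alpha_1,\alpha_2}(P,P')=\sup_{0\le\varphi,\psi\le1}\Big[\iint\Delta(z+z')\varphi(z)\psi(z')\,dP\,dP'-\alpha_1\!\int\!\varphi\,dP-\alpha_2\!\int\!\psi\,dP'\Big].$$
If both measures have densities at most $B$, Plancherel's identity and (17) bound the double integral by $Bn^{-1/3}(\int\varphi\,dP\int\psi\,dP')^{1/2}$. So $\Xi_{\alpha,\alpha}(P,P')=0$ for large $n$.

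Next let $P$ have density at most $B$, and let $P'$ be arbitrary. Let $P_m$ be the empirical measure of $m$ draws $X_a$ from $P$. We claim that
$$\mathbb E\,\Xi_{\alpha_1,\alpha_2+\alpha}(P_m,P')\le\Xi_{\alpha_1,\alpha_2}(P,P')+Ce^{-c/\kappa}.\tag{18}$$
Write $\Delta_\psi(z)=\int\Delta(z+z')\psi(z')\,dP'$. After optimizing over $\varphi$, the difference between the two values of $\Xi$ is at most
$$\sup_\psi\Big[\int(\Delta_\psi-\alpha_1)_+\,d(P_m-P)-\alpha\int\psi\,dP'\Big].$$

Symmetrize with independent uniform signs $\omega_a$. We then use the contraction inequality with an offset (Meir and Zhang, 2003, Lemma 5): for a $1$-Lipschitz $\ell$ and arbitrary functions $t_a$ and $o$,
$$\mathbb E\sup_\psi\Big[\sum_a\omega_a\ell(t_a(\psi))+o(\psi)\Big]\le\mathbb E\sup_\psi\Big[\sum_a\omega_at_a(\psi)+o(\psi)\Big].$$
This removes the positive part. The remaining supremum is linear in $\psi$, so the expected difference is at most
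$$\int\mathbb E\Big(\frac2m\sum_a\omega_a\Delta(X_a+z')-\alpha\Big)_+dP'(z').$$
By (17), the summands are bounded by $Cn\kappa$ and have second moments at most $B\|\Delta\|_1\|\Delta\|_\infty\le Cn\kappa$. Bernstein's inequality bounds the integrand by $Ce^{-c/\kappa}$. This proves (18).

Apply (18) to the first sample, and then, conditionally on it, to the second. We obtain $\mathbb E\,\Xi_{2\alpha,2\alpha}(P_m,P'_m)\le Ce^{-c/\kappa}$. The same holds for $-\Delta$. Since $e^{-c/\kappa}\le e^{-cn^3w/2}+e^{-c\sqrt n/2}$, this proves (16) for part (b).

*Step 4: degrees.* Put $\deg(z)=m^{-1}\sum_b\Lambda(z+X'_b)$. The violation in (a) is at most
$$m^{-1}\sum_a\big(|\deg(X_a)-g_k(X_a)|-3\alpha\big)_+.$$
Fix $z$. Before conditioning, $\mathbb E[\deg(z)\mid\Lambda]$ is a two-sample average of a kernel bounded by $B$. By bounded differences, it is within $\alpha$ of its mean except with probability $2e^{-cn}$. That mean is within $\alpha$ of $g_k(z)$.

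Given $\Lambda$ satisfying (17), Bernstein's inequality bounds the expected excess of $|\deg(z)-\mathbb E[\deg(z)\mid\Lambda]|$ over $\alpha$ by $Ce^{-c/\kappa}$. This proves (16) for part (a). ∎

The second lemma says that only the affine directions are flat.

**Lemma E.2.** *There is $c_1>0$ such that, with probability tending to one, $\mathcal Q(y)\ge c_1\|y\|^2$ for all $y\perp\mathcal A$.*

*Proof.* We show that this holds for large $n$ whenever the empirical CDFs of the effects are within $n^{-1/3}$ of the true ones. If not, there is a sequence of models, configurations and unit vectors $y\perp\mathcal A$, with $n\to\infty$ and $\limsup\mathcal Q(y)\le0$.

Pass to a subsequence along which $|V_k|/n$ and $J_k$ converge. By Helly's theorem we may also assume that $p_k$ converges in $L^1$. Then $g_k$ and $g_{kl}$ converge uniformly. We use the same symbols for the limits.

Along a further subsequence, the signed measures placing mass $y_u/|V_k|$ at $x_u$, for $u\in V_k$, converge weakly. By the Cauchy–Schwarz inequality and the Riesz representation theorem, each limit has a density $\varphi_kp_k$ with $\varphi_k\in L^2(p_k)$, and
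$$\liminf\,|V_k|^{-1}\sum_{u\in V_k}g_k(x_u)y_u^2\ge\int g_k\varphi_k^2p_k.$$
The cross terms of $\mathcal Q$ converge because their kernels are continuous. Hence, with $z_4=z_1+z_2-z_3$,
$$0\ge\iiint\big(\varphi_1(z_1)+\varphi_2(z_2)-\varphi_1(z_3)-\varphi_2(z_4)\big)^2p_1(z_1)p_2(z_2)p_1(z_3)p_2(z_4)\,dz_1dz_2dz_3.$$

So $\varphi_1(z_1)+\varphi_2(z_2)$ is almost everywhere a function of $z_1+z_2$ on $J_1\times J_2$. Applying $\partial_1-\partial_2$ in the sense of distributions shows that $\varphi_1$ and $\varphi_2$ are affine with a common slope. Evaluating them at the effects gives a vector in $\mathcal A$. Its inner product with $y$ is zero, and passing to the limit forces $\varphi_1=\varphi_2=0$.

The cross terms therefore tend to zero. The diagonal terms stay above $c$, since $g_k\ge c$ on $J_k$. This contradicts $\limsup\mathcal Q(y)\le0$. ∎
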